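# Kernelized Normalizing Constant Estimation at Every Temperature: From Quadrature to Optimization via a Truncated Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating $Z=\int e^{-\lambda f}d\mu$ from noisy adaptive queries to a function $f$ in a reproducing kernel Hilbert space (RKHS), where $\mu$ is a known base measure. For the Matérn kernel, Cai and Scarlett observed that this task resembles Bayesian quadrature (BQ) for small $\lambda$ and Bayesian optimization (BO) for large $\lambda$. We characterize the whole transition for every kernel of finite rank $m$. Suppose that the noise level $\sigma$ and the norm bound are not too small. Then, under the least favorable $\mu$, estimating $\log Z$ to within $\epsilon$ takes $\lambda^2\sigma^2W(\epsilon)/\epsilon^2$ queries, up to a factor $O(\log^4m)$. Here $W(\epsilon)=1+m\epsilon^2$ for $\epsilon<1$. For $\epsilon\ge1$, $W(\epsilon)$ is the squared Gaussian width of the worst set of $e^{\epsilon}$ points under the best experimental design. The lower bound holds against fully adaptive algorithms, and two batches attain the upper bound. For $\epsilon<1$, we also give bounds for all continuous kernels, with the rank replaced by an effective dimension.

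## 1 Introduction

Normalizing constants (NCs) appear as model evidences in Bayesian statistics and as partition functions in physics. Given an energy $f$, a base measure $\mu$ and an inverse temperature $\lambda$, the free energy
$$-\frac1\lambda\log\int e^{-\lambda f}d\mu$$
moves from the mean of $f$ to its minimum as $\lambda$ grows. Cai and Scarlett (2024) therefore proposed NC estimation from noisy queries as a bridge between BQ and BO. Their bounds for the Matérn kernel resemble those of BQ at one end and those of BO at the other, but leave polynomial gaps.

The question behind their proposal concerns every kernel. The two ends of the bridge are governed by very different quantities. At constant noise, a mean can be estimated to within $\Delta$ using $O(\Delta^{-2})$ queries, whatever the geometry. The cost of estimating a minimum can involve both the dimension of the model and the entropy of the domain. Which quantity governs the temperatures in between, and can adaptive queries improve on it?

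We answer this for every kernel of finite rank $m$, in the worst case over base measures. The answer is a *truncated Gaussian width* $w(\epsilon)$. It is the expected largest least-squares error over a set of at most $e^\epsilon$ points, for the best design and the worst set. Fix the accuracy $\Delta$ of the free energy, so that $\log Z$ is needed to within $\epsilon=\lambda\Delta$. As $\lambda$ increases, the following regimes occur (see Table 1):

- **Quadrature.** For $\lambda\Delta\le m^{-1/2}$, the cost is $\sigma^2/\Delta^2$, as for BQ.
- **Plateau.** For $m^{-1/2}\le\lambda\Delta\le1$, the cost is $\lambda^2\sigma^2m$, whatever the accuracy. A constant-factor estimate of $Z$ is thus about as expensive as one with relative error $m^{-1/2}$.
- **Partial optimization.** For $\lambda\Delta\ge1$, the cost is $\sigma^2w(\lambda\Delta)^2/\Delta^2$. The problem is sensitive to $\lambda\Delta$ nats of the entropy of the domain, and no more.
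- **Optimization.** Once $w$ saturates, estimating the single number $\log Z$ is as expensive as estimating $f$ uniformly.

| | $\lambda\Delta\le m^{-1/2}$ | $m^{-1/2}\le\lambda\Delta\le1$ | $\lambda\Delta\ge1$ | $\lambda\to\infty$ |
|---|---|---|---|---|
| Any kernel of rank $m$ | $\Delta^{-2}$ | $m\lambda^2$ | $w(\lambda\Delta)^2\Delta^{-2}$ | $w(\infty)^2\Delta^{-2}$ |
| $\langle x,x'\rangle^p$ on $\mathbb S^{d-1}$ | $\Delta^{-2}$ | $d^p\lambda^2$ | $d^p\min\{\lambda\Delta,d\}\Delta^{-2}$ | $d^{p+1}\Delta^{-2}$ |

*Table 1: Minimax number of queries divided by $\sigma^2$, up to logarithmic factors in $m$ (Theorems 1 and 3, and Corollary 1).*

Our main contribution is the lower bound in the last two regimes. The algorithm only has to output one number, so it need not locate a minimizer. It also knows $\mu$ and may concentrate its queries as it learns. The bound must exclude every such strategy without using any structure of the kernel.

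## 2 Related Work

**Normalizing constant estimation.** The closest work is Cai and Scarlett (2024), which treats the Matérn kernel and Lebesgue measure in fixed dimension. We use their two-batch estimator with repeated queries and a different analysis. Its correction for Gaussian noise goes back at least to Ceperley and Dewing (1999). Holzmüller and Bach (2025) identify quadrature and optimization regimes for smooth functions with noiseless queries. In fixed dimension, the entropy of the domain is only logarithmic, so the third regime of Table 1 is not visible in these works.

**Quadrature and kernel bandits.** Noisy integration was studied by Plaskota (1996) and Cai, Lam and Scarlett (2023). Scarlett, Bogunovic and Cevher (2017) proved BO lower bounds using hidden bumps. Ma and Scarlett (2026) obtained cumulative regret lower bounds for general kernels by building bumps from a regularized D-optimal design. Our Lemma 2 is a discrete version of their construction. It captures the dimension of the model, but not the entropy of the domain.

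**Gaussian width and adaptivity.** Katz-Samuels et al. (2020) introduced designs that minimize a Gaussian width. Maiti, Xu and Jamieson (2026) showed that the untruncated width characterizes *non-adaptive* best-arm identification in linear bandits. They also showed that adaptivity can beat it polynomially, because an optimal value can be much cheaper to estimate than an optimizer. Our result shows that this saving in value estimation disappears for a suitable base measure, for every feature map. For deterministic noiseless algorithms, the analogous link between optimization and uniform approximation is classical (Novak 1988). Krieg (2026) studies randomized noiseless algorithms.

**Proof techniques.** We draw on quiet planting (Krzakala and Zdeborová 2009), soft covering (Wyner 1975; Han and Verdú 1993), and entropy-decrement or "pinning" arguments (Montanari 2008; Raghavendra and Tan 2012). Lee, Raghavendra and Steurer (2015) use the von Neumann entropy as a potential in another context. Information bounds for adaptive linear queries were proved for specific priors by Price and Woodruff (2013) and by Simchowitz, El Alaoui and Recht (2018). To our knowledge, Lemma 4, which gives such a bound on an arbitrary finite set of vectors, is new.

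## 3 Problem Setup

Let $D$ be a compact metric space and $k$ a continuous positive semidefinite kernel with $\max_xk(x,x)=1$. Write $\mathcal H$ for its RKHS and $\phi(x)=k(x,\cdot)$. The unknown function satisfies $\|f\|_{\mathcal H}\le B$. A query at $x_t\in D$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Given a probability measure $\mu$ on $D$, the target is
$$Z=\int_De^{-\lambda f(x)}d\mu(x).$$

Let $T_\mu(\epsilon)$ be the least budget for which some randomized adaptive algorithm achieves
$$\mathbb P\big[|\log\hat Z-\log Z|\le\epsilon\big]\ge\tfrac34\qquad\text{whenever }\|f\|_{\mathcal H}\le B.$$
The algorithm knows $\mu$ and may query anywhere in $D$. For $\epsilon<1$, this is relative error up to constants. For larger $\epsilon$, it is best read as error $\Delta=\epsilon/\lambda$ in the free energy. We study
$$T^*(\epsilon)=\sup_\mu T_\mu(\epsilon).$$

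On $D=[0,1]^d$ with $B<\infty$, this amounts to estimating $\int e^{-\lambda(f_0+f)}dx$ for the least favorable *known* prior mean $f_0$. Indeed, measures with positive continuous densities are weakly dense, and the functions $e^{-\lambda f}$ are equicontinuous and bounded away from $0$ and $\infty$. Hence such measures approximate $\log Z$ uniformly in $f$.

**Finite-rank kernels.** If $\dim\mathcal H=m$, we identify $\mathcal H$ with $\mathbb R^m$ and allow $B=\infty$. A *design* is a probability measure $\pi$ on $D$, with matrix $A_\pi=\int\phi\phi^\top d\pi$. When $A_\pi$ is invertible, its normalized least-squares error process is
$$\xi_\pi(x)=\langle g,A_\pi^{-1/2}\phi(x)\rangle,\qquad g\sim\mathcal N(0,I_m).$$
For $1\le\epsilon\le\infty$, define the truncated Gaussian width
$$w(\epsilon)=\inf_\pi\ \sup_{S\subseteq D\text{ finite},\ |S|\le e^\epsilon}\ \mathbb E\max_{x\in S}|\xi_\pi(x)|,\tag{1}$$
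and set
$$W(\epsilon)=\begin{cases}1+m\epsilon^2,&0<\epsilon<1,\\ w(\epsilon)^2,&\epsilon\ge1.\end{cases}$$

By Kiefer and Wolfowitz (1960), some design matrix $A_0$ satisfies $\phi(x)^\top A_0^{-1}\phi(x)\le m$ for all $x$. We write $\chi=\|A_0^{-1/2}\|_{\rm op}\ge1$. Every design has $\int\mathrm{Var}\,\xi_\pi\,d\pi=m$. Using this for the lower bound and $A_0$ for the upper bound gives
$$m/2\le w(\epsilon)^2\le\min\{4m\epsilon,\ m^2\}.\tag{2}$$

**General kernels.** The effective dimension $n(\delta)$ is the least dimension of a subspace of $\mathcal H$ that lies within distance $\delta$ of every $\phi(x)$.

Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

## 4 Lower Bounds

**Theorem 1 (Lower Bound at Every Temperature).** *Let $k$ have rank $m$, let $\epsilon>0$, and suppose that $\lambda B\ge3\chi(3\epsilon+\log4m)$. There is a set $S\subseteq D$ with $\log|S|\le2m$ whose uniform measure $\mu$ satisfies*
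$$T_\mu(\epsilon)\ge\frac{c}{\log^4(m+2)}\cdot\frac{\lambda^2\sigma^2W(\epsilon)}{\epsilon^2}.$$

For a fixed kernel and norm bound, the condition on $B$ holds once $\Delta$ and $1/\lambda$ are small enough.

The proof compares two priors on $f$. The first is a Gaussian process. The second is the same process, made unusually low at one point of a known code $S$. It has four steps:

- We couple the planted point to the process so that averaging over the point gives exactly the first prior.
- We choose the law of the point so that a small amount of information barely changes its second-moment matrix. An algorithm then cannot use early information to find much better queries (Lemmas 3 and 4).
- We show that one small code imitates this law for all algorithms simultaneously (Lemma 5).
- A fixed-point argument selects the Gaussian covariance together with several such laws, so that no query is informative about all of them (Lemma 6).

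For small errors, a simpler argument covers kernels of any rank.

**Theorem 2 (Lower Bound for General Kernels).** *Let $B<\infty$ and $\epsilon\le\min\{1,\lambda B/3\}$, and set $h=3+\log\big(1+4n(\frac1{2\lambda B})\big)$. Then*
$$T^*(\epsilon)\ge\lambda^2\sigma^2\max\Big\{\frac1{9\epsilon^2},\ \frac{1}{4h^2}\,n\Big(\frac{2h}{\lambda B}\Big)\Big\}.$$

## 5 Upper Bounds

Both upper bounds use the following procedure. The first-batch designs are specified in Appendix B and do not depend on $\mu$.

**Algorithm 1 (NC estimation with at most two batches).** If $\epsilon<1$, every query below is repeated $J=\lceil\lambda^2\sigma^2\rceil$ times and averaged.

1. Query a fixed design, and fit $\hat f$ by least squares or kernel ridge regression.
2. Compute $\hat Z_1=\int e^{-\lambda\hat f}d\mu$. If $\epsilon\ge1$, output $\hat Z_1$.
3. Otherwise, draw $N_2=\lceil16e^5/\epsilon^2\rceil$ independent points $x_i$ from $e^{-\lambda\hat f}d\mu/\hat Z_1$, and obtain averaged observations $\bar y_i$.
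4. Output $\displaystyle\hat Z=\hat Z_1\,e^{-\lambda^2\sigma^2/(2J)}\,\frac1{N_2}\sum_{i=1}^{N_2}e^{\lambda(\hat f(x_i)-\bar y_i)}$.

**Theorem 3 (Upper Bound at Every Temperature).** *Let $k$ have rank $m$, and suppose that $\lambda\sigma\ge\max\{1,\epsilon\}$. Then, even for $B=\infty$,*
$$T^*(\epsilon)\le C\,\frac{\lambda^2\sigma^2W(\epsilon)}{\epsilon^2}.$$

The condition says that the noise level is at least the temperature $1/\lambda$ and the accuracy $\Delta$. Theorems 1 and 3 match up to $O(\log^4(m+2))$, with no further dependence on the kernel or the domain.

**Theorem 4 (Upper Bound for General Kernels).** *For $B<\infty$ and $\epsilon<1$,*
$$T^*(\epsilon)\le C(1+\lambda^2\sigma^2)\Big(\frac1{\epsilon^2}+n\Big(\frac1{2\lambda B}\Big)\Big).$$

When $\lambda\sigma\ge1$, Theorems 2 and 4 differ only by logarithmic factors in front of $n$ and in its argument.

As an illustration, the Matérn-$\nu$ kernel on $[0,1]^d$ has $n(\delta)=O(\delta^{-d/\nu})$ (Wendland 2005). For constant $\sigma$ and $B$, Theorem 4 gives error $O(\lambda T^{-1/2})$ whenever $1\le\lambda=o(T^{\nu/(2\nu+d)})$. For polynomially growing $\lambda$, the upper bound of Cai and Scarlett (2024) is $\tilde O(\lambda T^{-\nu/(2\nu+d)})$.

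## 6 Consequences

### 6.1 Polynomial energies

In high dimension, the intermediate regime spans a polynomial range of temperatures.

**Corollary 1.** *Let $k(x,x')=\langle x,x'\rangle^p$ on $\mathbb S^{d-1}$, with $p\ge1$ fixed, $d\ge2$ and $B=\infty$. If $\sigma\ge\max\{1/\lambda,\Delta\}$, then up to a factor $O_p(\log^4d)$,*
$$T^*(\lambda\Delta)\asymp\frac{\sigma^2}{\Delta^2}\Big(1+d^p\min\{(\lambda\Delta)^2,\ \lambda\Delta,\ d\}\Big).$$

### 6.2 Zero temperature

**Corollary 2.** *Let $k$ have rank $m$, with $B=\infty$ and $\Delta\le\sigma$. With probability $3/4$, least squares estimates $f$ uniformly to within $\Delta$ from $C\sigma^2w(\infty)^2/\Delta^2$ non-adaptive queries. Conversely, there is a finite $S\subseteq D$ for which estimating the number $\min_Sf$ to within $\Delta$, with the same probability, requires*
$$\frac{c\,\sigma^2w(\infty)^2}{\Delta^2\log^4(m+2)}$$
*queries, even if they are adaptive.*

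### 6.3 The role of the base measure

The supremum over $\mu$ cannot be dropped. For the linear kernel with the uniform measure on $\mathbb S^{d-1}$, the free energy is a $1$-Lipschitz function of $\|f\|_{\mathcal H}$. This norm can be estimated with $O(\sigma^2d/\Delta^2)$ queries when $\Delta\le\sigma$ (Maiti, Xu and Jamieson 2026). At low temperature, the least favorable measure costs about $d$ times more.

## 7 Conclusion

For every finite-rank kernel, the profile $w(\epsilon)$ determines how the worst-case cost of NC estimation moves from quadrature to optimization. Using more than two batches saves at most logarithmic factors.

We have not determined the correct power of the logarithm, and our results concern queries rather than running time. For large $\epsilon$, our characterization requires finite rank and a sufficiently large norm bound. Removing these conditions, and characterizing $T_\mu$ for each individual $\mu$, remain open.

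# Appendix

We write $F=-\lambda f$, $\tau=\lambda\sigma$ and $L=\log(m+2)$. Thus $Z=\int e^Fd\mu$ with $\|F\|\le\lambda B$, and a rescaled query returns $F(x)+\mathcal N(0,\tau^2)$. We use the following standard facts.

- **(F1)** If $Q$ has a smooth positive density $\ell$ with respect to $\mathcal N(0,I)$, then $\mathrm{KL}(Q\|\mathcal N(0,I))\le\frac12\mathbb E_Q\|\nabla\log\ell\|^2$ (Gross 1975).
- **(F2)** If this density $\ell$ is log-concave, then $\mathrm{Cov}(Q)\preceq I$ (Brascamp and Lieb 1976).
- **(F3)** If $P,Q\succeq0$ have unit trace and $0\preceq M\preceq I$, then $\mathrm{tr}\,P(\log P-\log Q)\ge\mathrm{kl}(\mathrm{tr}\,PM\,\|\,\mathrm{tr}\,QM)$, where $\mathrm{kl}$ is the binary divergence (Lindblad 1975).
- **(F4)** A correspondence from a nonempty compact convex subset of a Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point (Kakutani 1941).
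- **(F5)** Given finitely many $v_i\in\mathbb R^n$, there are weights $s_i\ge0$, at most $4n$ of them nonzero, with $\sum v_iv_i^\top\preceq\sum s_iv_iv_i^\top\preceq9\sum v_iv_i^\top$ (Batson, Spielman and Srivastava 2012).
- **(F6)** If $q$ centered jointly Gaussian variables are pairwise at $L^2$ distance at least $r$, their expected maximum is at least $cr\sqrt{\log q}$ (Sudakov's inequality; see Boucheron, Lugosi and Massart 2013).

## A Proofs of Lower Bounds

### A.1 Bump Functions (Proof of Theorem 2)

**Lemma 1 (Balanced Design).** *For every $b>0$, there are points $x_1,\dots,x_N$ with $n(1/b)\le N\le4n(\frac1{2b})$ such that*
$$\Lambda=b^{-2}I+\sum_{i=1}^N\phi(x_i)\otimes\phi(x_i),\qquad v(x)=\langle\phi(x),\Lambda^{-1}\phi(x)\rangle$$
*satisfy $v(x)\le1$ on $D$ and $v(x_i)\ge\frac12$ for all $i$.*

*Proof.* Let $V_N$ be the maximum of $\det(I+b^2K)$ over Gram matrices $K$ of $N$ points, with repetitions allowed and $V_0=1$. Adding a point $x$ multiplies the determinant by $1+v(x)$. Removing $x_i$ multiplies it by $1-v(x_i)$.

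Suppose that $V_N>2V_{N-1}$. Then a maximizing design has $v(x_i)>\frac12$ for all $i$. Its Gram matrix is the sum of two positive semidefinite matrices, one of rank at most $n(\frac1{2b})$ and one of trace at most $N/(4b^2)$. By Weyl's inequality,
$$\frac N2<\sum_iv(x_i)=\mathrm{tr}\big[b^2K(I+b^2K)^{-1}\big]\le n\Big(\frac1{2b}\Big)+\frac N4.$$

Hence there is a first $N\ge0$ with $V_{N+1}\le2V_N$, and it is at most $4n(\frac1{2b})$. A maximizing design of this size satisfies both bounds on $v$. Finally, $v(x)\ge b^2\,\mathrm{dist}(\phi(x),\mathrm{span}\{\phi(x_i)\})^2$, so $n(1/b)\le N$. ∎

**Lemma 2.** *(a) If $\lambda B\ge3\epsilon$, some point mass $\mu$ has $T_\mu(\epsilon)\ge\tau^2/(9\epsilon^2)$.*

*(b) In Lemma 1, suppose that $N\ge1$, $h\ge3\epsilon+\log N$ and $\sqrt2hb\le\lambda B$. Then the uniform measure on the set $\{x_1,\dots,x_N\}$ has $T_\mu(\epsilon)\ge\tau^2N/(4h^2)$.*

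*Proof.* A successful algorithm distinguishes $F=0$ from any admissible $F$ with $\log Z\ge3\epsilon$, so the two transcript laws are at total variation distance at least $\frac12$. Pinsker's inequality and the chain rule give
$$\frac1{2\tau^2}\,\mathbb E_{F=0}\sum_{t=1}^TF(X_t)^2\ge\frac12,\tag{3}$$
where $X_t$ are the queries.

For (a), choose $x_0$ with $k(x_0,x_0)=1$. Take $\mu=\delta_{x_0}$ and $F=3\epsilon\phi(x_0)$, so that $|F|\le3\epsilon$.

For (b), take $F_i=h\Lambda^{-1}\phi(x_i)/v(x_i)$. Then $\|F_i\|^2\le2h^2b^2$ and $F_i(x_i)=h$, so $\log Z\ge h-\log N\ge3\epsilon$. Also, $\sum_iF_i(x)^2\le4h^2v(x)\le4h^2$ for every $x$. Averaging (3) over $i$ proves the claim. ∎

Theorem 2 follows from Lemma 2 with $b=\lambda B/(2h)$.

For rank $m$, take $b=2\chi$ and $h=3\epsilon+\log4m$. Every unit vector $z$ has $\max_x\langle z,\phi(x)\rangle^2\ge z^\top A_0z\ge\chi^{-2}$, so $n(1/b)=m$. Under the assumptions of Theorem 1, Lemma 2 therefore gives a uniform measure on at most $4m$ points with
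$$T_\mu(\epsilon)\ge c\tau^2\Big(\frac1{\epsilon^2}+\frac m{(\epsilon+L)^2}\Big).$$
By (2), this proves Theorem 1 when $\epsilon\le L$. It also proves it when $\epsilon>L$ and $w(\epsilon)\le KL^2\sqrt m$, for any fixed constant $K$. It remains to treat
$$\epsilon>L,\qquad w:=w(\epsilon)>KL^2\sqrt m,\tag{4}$$
where $K$ is a sufficiently large universal constant.

### A.2 An Information Bound for Adaptive Queries

Let $U$ be a finite subset of the unit ball of $\mathbb R^m$. For a distribution $\rho$ on $U$, let $H(\rho)$ be its Shannon entropy, and define
$$\Gamma_\rho=\mathbb E_\rho[uu^\top],\qquad\tilde\Gamma_\rho=\mathrm{diag}(\Gamma_\rho,\,1-\mathrm{tr}\,\Gamma_\rho),\qquad H_{\rm vN}(\rho)=-\mathrm{tr}\,\tilde\Gamma_\rho\log\tilde\Gamma_\rho.$$
Note that $0\le H_{\rm vN}\le L$. For $t>0$, call $\rho$ *$t$-stable* if it maximizes $H-tH_{\rm vN}$ over distributions on $U$. Such a distribution exists by compactness.

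**Lemma 3 (Stability).** *If $\rho$ is $t$-stable, then $H(\rho)\ge\log|U|-tL$. Moreover, let $Y$ be jointly distributed with $u\sim\rho$, and let $M$ be a function of $Y$ with $0\preceq M\preceq I$. Then*
$$\mathbb E[u^\top Mu]\le2\,\mathbb E\,\mathrm{tr}(\Gamma_\rho M)+I(u;Y)/t.$$

*Proof.* The first claim follows by comparison with the uniform distribution.

Let $\rho_Y$ be the conditional law of $u$. Stability gives $t\big(H_{\rm vN}(\rho)-H_{\rm vN}(\rho_Y)\big)\le H(\rho)-H(\rho_Y)$. Since $\mathbb E\tilde\Gamma_{\rho_Y}=\tilde\Gamma_\rho$, averaging yields
$$\mathbb E\,\mathrm{tr}\,\tilde\Gamma_{\rho_Y}(\log\tilde\Gamma_{\rho_Y}-\log\tilde\Gamma_\rho)\le I(u;Y)/t.$$
Apply (F3) to $\mathrm{diag}(M,0)$, and use $\mathrm{kl}(p\|q)\ge p-\log(1+(e-1)q)\ge p-2q$. The claim follows because $\mathbb E\,\mathrm{tr}(\Gamma_{\rho_Y}M)=\mathbb E[u^\top Mu]$. ∎

**The coupling.** Fix $\rho$ and $\beta>0$, and let $u$ range over the support of $\rho$. Draw $g\sim\mathcal N(0,I_m)$, and then draw $u$ with
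$$\mathbb P(u\mid g)\propto\exp(\beta\langle g,u\rangle+c_u).$$
The offsets $c_u$ can be chosen so that $u$ has marginal law $\rho$. To see this, consider the smooth function
$$(c_u)\mapsto\mathbb E\log\sum_ue^{\beta\langle g,u\rangle+c_u}-\sum_u\rho(u)c_u.$$
It is invariant under a common shift and is at least $\max_uc_u-\sum_u\rho(u)c_u$. It therefore has a minimizer, and the first-order condition gives the required marginal.

Given $u$, the law of $g$ has density $\ell_u(g)=\mathbb P(u\mid g)/\rho(u)$ with respect to $\mathcal N(0,I)$. Writing $\bar u(g)=\mathbb E[u\mid g]$, we have
$$\nabla\log\ell_u=\beta(u-\bar u(g)),\qquad\nabla^2\log\ell_u=-\beta^2\mathrm{Cov}(u\mid g).\tag{5}$$
Gaussian integration by parts and (F2) then give
$$\mathbb E[g\mid u]=\beta\,\mathbb E[u-\bar u(g)\mid u],\qquad\mathrm{Cov}(g\mid u)\preceq I.\tag{6}$$

An *experiment* adaptively selects finitely many vectors $a_i$ and observes $\langle a_i,g\rangle+\mathcal N(0,1)$. Let $Y_i$ be its transcript after $i$ observations, including its internal randomness, and let $Y$ be the final transcript. Write $P_0$ for the marginal law of $(g,Y)$, and $P_u$ for the law given $u$. The law $P_0$ does not depend on $\rho$ or $\beta$.

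Under $P_0$, the posterior of $g$ given $Y_i$ is $\mathcal N(z_i,\Sigma_i)$, where $\Sigma_i=(I+\sum_{j\le i}a_ja_j^\top)^{-1}$. The likelihood ratio of $Y_i$ under $P_u$ and $P_0$ is thus $\mathcal L_u(z_i,\Sigma_i)$, where
$$\mathcal L_u(z,\Sigma)=\int\ell_u\,d\mathcal N(z,\Sigma).$$

**Lemma 4 (Adaptive Information Bound).** *If $\rho$ is $t$-stable and $\beta^2\le t$, then every experiment satisfies*
$$I(u;Y)\le2\beta^2\,\mathbb E_0\sum_ia_i^\top\Gamma_\rho a_i.$$

*Proof.* The Gaussian posterior updates have the form
$$z_i=z_{i-1}+b_i\zeta_i,\qquad\Sigma_i=\Sigma_{i-1}-b_ib_i^\top.$$
Here $b_i$ is determined by $Y_{i-1}$, and $\zeta_i$ is the $i$-th observation, standardized to be $\mathcal N(0,1)$ given $Y_{i-1}$ under $P_0$.

Given $(u,Y_{i-1})$, the density of $\zeta_i$ with respect to $\mathcal N(0,1)$ is proportional to $\mathcal L_u(z_{i-1}+b_i\zeta_i,\Sigma_i)$. Its logarithmic derivative is $\mathbb E[\langle b_i,\nabla\log\ell_u(g)\rangle\mid u,Y_i]$. By (F1), Jensen's inequality and (5),
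$$I(u;Y_i\mid Y_{i-1})\le\frac{\beta^2}2\,\mathbb E\langle b_i,u-\bar u(g)\rangle^2.$$

Let $M=\sum_ib_ib_i^\top=I-(I+\sum_ia_ia_i^\top)^{-1}$. Then $0\preceq M\preceq I$ and $M\preceq\sum_ia_ia_i^\top$. Sum over $i$, use $\mathbb E[u\mid g,Y]=\bar u(g)$, and apply Lemma 3:
$$\begin{aligned}I(u;Y)&\le\frac{\beta^2}2\,\mathbb E[(u-\bar u)^\top M(u-\bar u)]\le\frac{\beta^2}2\,\mathbb E[u^\top Mu]\\&\le\beta^2\,\mathbb E_0\,\mathrm{tr}(\Gamma_\rho M)+\frac12I(u;Y).\end{aligned}$$
Since $I(u;Y)$ is finite, rearranging completes the proof. ∎

### A.3 One Code for All Algorithms

The algorithm will know the code, so the code must be chosen first. This is possible because the likelihood ratio depends on the transcript only through a Gaussian mean and covariance. Fix $\alpha=10^{-5}$ and $\eta=10^{-7}$.

**Lemma 5 (Uniform Soft Covering).** *There is a universal $K_0$ with the following property. Suppose that $K_0L\le\beta^2\le m$, let $G\subseteq\mathrm{supp}\,\rho$, and set $N=\lceil e^{3\eta\beta^2}\rceil$. There are codewords $u_1,\dots,u_N\in\mathrm{supp}\,\rho$ such that, for every experiment with $I(u;Y)\le\alpha\eta\beta^2$ and every event $\mathcal E$ determined by $Y$,*
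$$\frac1N\sum_{i:\,u_i\in G}P_{u_i}(\mathcal E)\ge e^{-2}\big(\rho(G)-P_0(\mathcal E^c)-3\alpha\big)-\alpha.$$

*Proof.* By (5), $\|\nabla\ell_u\|\le2\beta\ell_u$, and $\nabla^2\ell_u$ has trace norm at most $5\beta^2\ell_u$. The derivative of $\mathcal L_u$ with respect to $\Sigma$ is $\frac12\int\nabla^2\ell_u\,d\mathcal N(z,\Sigma)$. Integrating along segments gives
$$|\log\mathcal L_u(z,\Sigma)-\log\mathcal L_u(z',\Sigma')|\le2\beta\|z-z'\|+\tfrac52\beta^2\|\Sigma-\Sigma'\|_{\rm op}.$$

Let $\Omega=\{(z,\Sigma):\|z\|^2\le m/\alpha,\ 0\preceq\Sigma\preceq I\}$. Take a net of $\Omega$ with mesh $1/(4\beta)$ in $z$ and $1/(5\beta^2)$ in $\Sigma$. Moving to the net changes each $\mathcal L_u$ by a factor of at most $e$. The net can be chosen with size at most
$$(1+8\beta\sqrt{m/\alpha})^m(1+10\beta^2)^{m^2}\le e^{Cm^2L}.$$

Draw the codewords independently from $\rho$. For $\omega=(z,\Sigma)$, define
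$$\Psi(\omega)=\sum_{u\in G}\rho(u)\min\{\mathcal L_u(\omega),e^{\eta\beta^2}\},\qquad\hat\Psi(\omega)=\frac1N\sum_{i:\,u_i\in G}\min\{\mathcal L_{u_i}(\omega),e^{\eta\beta^2}\}.$$
By Hoeffding's inequality, $\hat\Psi(\omega)<\Psi(\omega)-\alpha$ has probability at most $\exp(-2\alpha^2e^{\eta\beta^2})$. Since $e^{\eta\beta^2}\ge(m+2)^{\eta K_0}$, a union bound over the net succeeds when $K_0$ is large. We may therefore fix codewords such that
$$\hat\Psi\ge e^{-2}\Psi-\alpha\quad\text{on all of }\Omega.\tag{7}$$

Now consider an experiment as in the statement, and let $\omega$ be its final posterior parameters. The posterior mean has $\mathbb E_0\|z\|^2\le m$, so $P_0(\omega\notin\Omega)\le\alpha$.

Under the joint law of $(u,Y)$, the variable $\log\mathcal L_u(\omega)$ has mean $I(u;Y)$. Its negative part has mean at most $1$, because $x\log(1/x)\le1$. Markov's inequality gives, for large $K_0$,
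$$\mathbb P\big[\mathcal L_u(\omega)>e^{\eta\beta^2}\big]\le\frac{I(u;Y)+1}{\eta\beta^2}\le2\alpha.$$
Hence $\mathbb E_0\Psi(\omega)\ge\rho(G)-2\alpha$. Also $0\le\Psi\le1$, since $\sum_u\rho(u)\mathcal L_u=1$.

The left side of the claim is at least $\mathbb E_0[\hat\Psi(\omega)\mathbf 1\{\mathcal E,\ \omega\in\Omega\}]$. Applying (7) proves the lemma. ∎

### A.4 Function Class Construction

Assume (4). Let
$$\mathcal A=\{(A_0+A_\pi)/2:\ \pi\text{ a design}\},$$
which is a compact convex set of invertible design matrices. For $A\in\mathcal A$, put $\psi_A(x)=A^{-1/2}\phi(x)$. Then $\|\psi_A(x)\|\le s:=\sqrt{2m}$.

Set $\gamma=c_0w/L^{3/2}$, where the universal constant $c_0$ is fixed below and does not depend on $K$. A *cluster at $A$* consists of a scale $r\in\{s2^{-j}:0\le j\le\lceil\log_2s\rceil\}$, points $x_0,x_1,\dots,x_q\in D$, and a distribution $\rho$, such that:

1. The vectors $(\psi_A(x_i)-\psi_A(x_0))/(2r)$, for $1\le i\le q$, lie in the unit ball and are pairwise at distance at least $\frac12$.
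2. With $R=\log q$ and $\beta=\gamma/r$, we have $8L\beta^2\le R\le\epsilon$.
3. The distribution $\rho$ is $\frac R{8L}$-stable on these $q$ vectors.

A volume comparison gives $q\le5^m$.

**Lemma 6 (Choice of the Prior).** *There are a matrix $A\in\mathcal A$, at most $m^2+1$ clusters at $A$ with distributions $\rho_j$, and a probability vector $(p_j)$ such that*
$$\sum_jp_j\,\psi_A(x)^\top\Gamma_{\rho_j}\psi_A(x)\le2\qquad\text{for all }x\in D.\tag{8}$$

*Proof.* We first show that every $A\in\mathcal A$ has a cluster. By (1), there is a set $V\subseteq\psi_A(D)$ with $|V|\le e^\epsilon$ and $\mathbb E\max_{v\in V}|\langle g,v\rangle|\ge w/2$.

Let $r_j=s2^{-j}$, and let $V_{-1}$ consist of one point of $V$. For $j=0,\dots,\lceil\log_2s\rceil$, proceed as follows. For each $z\in V_{j-1}$, choose a maximal $r_j$-separated subset of the points of $V$ within distance $2r_j$ of $z$. Let $V_j$ be the union of these subsets, and let $e^{R_j}$ be the size of the largest one.

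By induction, $V_j$ is an $r_j$-net of $V$, and $\log|V_j|\le\sum_{i\le j}R_i$. Each point of $V_j$ has a parent in $V_{j-1}$ within distance $2r_j$, and the last scale is at most $1$. Chaining therefore gives
$$\frac w2\le s+\sum_j2r_j\sqrt{2\log(2|V_j|)}+\sqrt m\le Cs+C\sum_jr_j\sqrt{R_j}.$$
There are $O(L)$ scales, and $Cs\le w/4$ by (4). Thus some $j$ has $r_j\sqrt{R_j}\ge\sqrt8\,c_0w/L$ for a universal $c_0>0$. The largest subset at that scale, together with its center and a stable distribution, is a cluster.

Let $\mathcal G(A)$ be the set of matrices $\Gamma_\rho$ arising from clusters at $A$. This correspondence has closed graph. Indeed, there are finitely many choices of $(r,q)$, the domain is compact, and conditions 1 and 2 are closed. Condition 3 is preserved under limits because $H-tH_{\rm vN}$ is jointly continuous in the vectors and their probabilities. By Carathéodory's theorem, $\mathrm{conv}\,\mathcal G$ also has closed graph.

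Apply (F4) on $\mathcal A\times\{\Gamma\succeq0:\mathrm{tr}\,\Gamma\le1\}$ to
$$(A,\Gamma)\mapsto\Big(\operatorname*{arg\,max}_{A'\in\mathcal A}\mathrm{tr}\big(\Gamma A^{-1/2}A'A^{-1/2}\big)\Big)\times\mathrm{conv}\,\mathcal G(A).$$
At a fixed point, the maximum is attained at $A'=A$, so it equals $\mathrm{tr}\,\Gamma\le1$. Taking $A'=(A_0+\phi(x)\phi(x)^\top)/2$ gives $\psi_A(x)^\top\Gamma\psi_A(x)\le2$. Finally, Carathéodory's theorem writes $\Gamma$ as a mixture of at most $m^2+1$ elements of $\mathcal G(A)$. ∎

### A.5 Proof of Theorem 1

Fix the matrix and clusters of Lemma 6, and write $\psi=\psi_A$. For each cluster $j$, use the coupling of Appendix A.2 with parameters $(\rho_j,\beta_j)$. By (4) and the definition of a cluster,
$$\gamma\ge K_1s\sqrt L,\qquad K_1^2L\le\beta_j^2\le\min\{\epsilon,m\},\tag{9}$$
where $K_1=c_0K/\sqrt2$. We take $K$ large enough for $K_1^2\ge K_0$ and for each estimate below.

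**Step 1: The planted point has a large value.** Fix a cluster, and let $x_u$ be the point corresponding to the vector $u$. By (F1) and (5), $I(u;g)\le\beta^2/2\le R/16$. By Lemma 3, $H(\rho)\ge7R/8$. Fano's inequality then shows that every estimator of $u$ from $g$ errs with probability at least $\frac12$.

Rounding $\bar u(g)$ to the nearest cluster vector is correct whenever $\|u-\bar u(g)\|<\frac14$. Hence $\mathbb E\|u-\bar u(g)\|^2\ge\frac1{32}$.

By (6), the variable $\mathbb E[\langle g,u\rangle\mid u]$ is at most $2\beta$ and has mean $\beta\,\mathbb E\|u-\bar u(g)\|^2\ge\beta/32$. It is therefore at least $\beta/64$ with probability at least $1/128$.

The variable $\mathbb E[\langle g,\psi(x_0)\rangle\mid u]$ has second moment at most $s^2$, so it is below $-16s$ with probability at most $1/256$. Since $\psi(x_u)=\psi(x_0)+2ru$ and $r\beta=\gamma$, the set
$$G=\big\{u\in\mathrm{supp}\,\rho:\ \mathbb E[\langle g,\psi(x_u)\rangle\mid u]\ge\gamma/32-16s\big\}$$
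has $\rho(G)\ge1/256$.

**Step 2: The base measure.** Apply Lemma 5 to each cluster $j$ and its set $G_j$, obtaining $N_j$ codewords. Let $S$ consist of the points $x_u$ of all these codewords, and let $\mu$ be uniform on $S$. By (9),
$$2(m^2+1)N_j/\alpha\le e^{4\eta\beta_j^2},\qquad\text{so}\qquad\log|S|\le\min\{\epsilon,m\}.\tag{10}$$
The measure $\mu$ does not depend on any algorithm. The hard functions are
$$F_g(x)=\kappa\langle g,\psi(x)\rangle,\qquad\kappa=400\epsilon/\gamma.$$

Under $P_0$ and every $P_u$, equations (6) and (9) give $\mathbb E\|g\|^2\le5m$. Thus, with probability at least $1-\alpha$,
$$\|F_g\|\le\kappa\chi\sqrt{10m/\alpha}\le\chi\epsilon\le\lambda B.\tag{11}$$

**Step 3: The normalizing constants are separated.** Under $P_0$, a codeword of cluster $j$ has $\langle g,u\rangle>\sqrt{8\eta}\,\beta_j$ with probability at most $e^{-4\eta\beta_j^2}$. Take a union bound over the codewords using (10), and another over the cluster centers. With probability at least $1-\alpha$,
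$$\max_{x\in S}\langle g,\psi(x)\rangle\le2\sqrt{8\eta}\,\gamma+Cs\sqrt L\le\gamma/200.$$
On this event, $\log Z\le2\epsilon$.

Now let $u\in G_j$ be a codeword. Under $P_u$, the variable $\langle g,\psi(x_u)\rangle$ has variance at most $s^2$ by (6). With probability at least $1-\alpha$, it is at least
$$\gamma/32-16s-s/\sqrt\alpha\ge\gamma/50.$$
On this event, $\log Z\ge8\epsilon-\log|S|\ge7\epsilon$.

**Step 4: The priors cannot be distinguished.** Take a successful algorithm for $\mu$ with budget $T$. The median of a constant number of runs has failure probability at most $\alpha$ and budget $T'\le CT$. Let $\mathcal E=\{\log\hat Z\le4\epsilon\}$. By (11) and Step 3,
$$P_0(\mathcal E^c)\le3\alpha,\qquad P_u(\mathcal E)\le3\alpha\quad\text{for every }j\text{ and every codeword }u\in G_j.\tag{12}$$

A query at $x$ is a measurement of $g$ with vector $\kappa\psi(x)/\tau$. The law $P_0$ is common to all clusters, so (8) gives
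$$\sum_jp_j\,\mathbb E_0\sum_{i=1}^{T'}a_i^\top\Gamma_{\rho_j}a_i\le2T'\kappa^2/\tau^2.$$
By Lemma 4, some cluster $j$ has $I(u;Y)\le4\beta_j^2T'\kappa^2/\tau^2$.

Suppose that $T'\le\alpha\eta\tau^2/(4\kappa^2)$. Then Lemma 5 applies to this cluster, and (12) gives
$$3\alpha\ge e^{-2}\big(\tfrac1{256}-6\alpha\big)-\alpha>5\times10^{-4},$$
which is false. Therefore
$$T\ge\frac{c\tau^2}{\kappa^2}\ge\frac{c'\tau^2w^2}{\epsilon^2L^3}$$
for a universal $c'>0$. This settles the remaining case (4). ∎

## B Proofs of Upper Bounds

### B.1 Two Batches (Proof of Theorem 4)

After averaging, the noise in each observation of $F$ has variance $\tau_0^2=\tau^2/J\le1$. Use the design of Lemma 1 with $b=\lambda B$, and the ridge estimate
$$\hat F=\Lambda^{-1}\sum_i(-\lambda\bar y_i)\phi(x_i).$$
The error $\Xi=\hat F-F$ is a Gaussian process, and for every $x$,
$$|\mathbb E\,\Xi(x)|=b^{-2}|\langle\Lambda^{-1}\phi(x),F\rangle|\le\sqrt{v(x)}\le1,\qquad\mathrm{Var}\,\Xi(x)\le v(x)\le1.\tag{13}$$

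Let $d\mu_F=e^Fd\mu/Z$. Given the first batch, $\hat Z/Z$ is an average of $N_2$ independent variables with mean $1$ and second moment
$$e^{\tau_0^2}\,\frac{\hat Z_1}{Z^2}\int e^{2F-\hat F}d\mu=e^{\tau_0^2}\iint e^{\Xi(x)-\Xi(x')}\,d\mu_F(x)\,d\mu_F(x').$$
By (13), $\Xi(x)-\Xi(x')$ has mean at most $2$ and variance at most $4$. Averaging over the first batch gives $\mathbb E(\hat Z/Z-1)^2\le e^5/N_2$.

Thus $|\hat Z/Z-1|\le\epsilon/2$ with probability at least $\frac34$, which implies $|\log\hat Z-\log Z|\le\epsilon$. The total number of queries is $J(N+N_2)$. ∎

### B.2 Finite Rank (Proof of Theorem 3)

**Rounding.** For every design $\pi$ and $t>0$, there is a list of at most $9t+4(m+1)$ points with $\sum_i\phi(x_i)\phi(x_i)^\top\succeq tA_\pi$.

Indeed, by Carathéodory's theorem we may assume that $\pi$ has finite support. Apply (F5) to the vectors $\sqrt{\pi(x)}\,(\phi(x),1)\in\mathbb R^{m+1}$. This gives weights $\pi'(x)$ on at most $4(m+1)$ points, with total mass at most $9$ and $\sum_x\pi'(x)\phi(x)\phi(x)^\top\succeq A_\pi$. Query each point $\lceil t\pi'(x)\rceil$ times.

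**The case $\epsilon<1$.** Round the design of $A_0$ with $t=m$, and apply least squares to the averaged observations. The error is unbiased and has variance at most $1$ everywhere. Appendix B.1 then applies, with $C\tau^2(m+\epsilon^{-2})$ queries in total.

**The case $\epsilon\ge1$.** Choose a design whose value in (1) is at most $2w(\epsilon)$. Round it with $t=(2w(\epsilon)\tau/(c_1\epsilon))^2$, for a small constant $c_1\le1$. Since $\tau\ge\epsilon$ and $w(\epsilon)^2\ge m/2$, this uses $O(t)$ queries.

The least-squares error $\Xi=\hat F-F$ is a centered Gaussian process whose covariance is dominated by that of $\tau\xi_\pi/\sqrt t$. Adding an independent Gaussian process and applying Jensen's inequality gives
$$\mathbb E\max_{x\in S}|\Xi(x)|\le c_1\epsilon\qquad\text{whenever }|S|\le e^\epsilon.\tag{14}$$

Choose a set $S$ of $q=\lfloor e^\epsilon\rfloor$ points by farthest-point selection in the pseudometric $\|\Xi(x)-\Xi(x')\|_{L^2}$, stopping early if the covering radius reaches zero. Let $r$ be the covering radius. The selected points are $r$-separated, and $\log q\ge\epsilon/2$. By (F6) and (14), $r^2\le Cc_1^2\epsilon$.

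Let $[x]$ be the first nearest point of $S$ to $x$, and put $X=\log(\hat Z_1/Z)=\log\int e^\Xi d\mu_F$. Then
$$\int\Xi\,d\mu_F\ \le\ X\ \le\ \max_S|\Xi|+\log\int e^{\Xi(x)-\Xi([x])}d\mu_F(x).$$
The upper bound and Jensen's inequality give $\mathbb EX\le c_1\epsilon+r^2/2$. The lower bound and (14) show that the negative part of $X$ has mean at most $c_1\epsilon$. Hence
$$\mathbb E|X|\le3c_1\epsilon+r^2/2\le\epsilon/4$$
for small enough $c_1$. Markov's inequality completes the proof. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

Here $m=\binom{d+p-1}{p}=\Theta_p(d^p)$. It suffices to show that $w(\epsilon)^2=\Theta_p(m\min\{\epsilon,d\})$ for $\epsilon\ge1$.

By rotation invariance, we may take $A_0$ to be the matrix of the uniform design, and $\psi=A_0^{-1/2}\phi$ has constant norm $\sqrt m$. By Bernstein's inequality on great circles, every $F\in\mathcal H$ is $p\|F\|_\infty$-Lipschitz in geodesic distance. In particular, $\psi$ is $p\sqrt m$-Lipschitz.

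For the upper bound, a $\frac1{2p}$-net of size $(Cp)^d$ determines the supremum norm on $\mathcal H$ within a factor of $2$. Hence $w(\infty)^2=O_p(md)$, and (2) gives the rest.

For the lower bound, fix a design $\pi$ with invertible matrix. The matrix $A_0^{-1/2}A_\pi A_0^{-1/2}$ has trace $m$. The projection $P$ onto its eigenspaces with eigenvalues at most $2$ therefore has rank at least $m/2$, and
$$\mathrm{Var}\big(\xi_\pi(x)-\xi_\pi(x')\big)\ge\tfrac12\|P(\psi(x)-\psi(x'))\|^2.$$
For independent uniform $x$ and $x'$, the squared norm on the right has mean $2\,\mathrm{tr}P-2\|P\,\mathbb E\psi\|^2\ge m-2$.

The norm is $p\sqrt{2m}$-Lipschitz on the product of two spheres. When $d$ exceeds a constant depending on $p$, concentration of measure shows that it is at least $\sqrt m/2$, except with probability $Ce^{-cd/p^2}$. A union bound gives $e^{\Omega_p(d)}$ points that are pairwise separated in this sense. Apply (F6) to as many of them as the constraint $|S|\le e^\epsilon$ allows. For bounded $d$, the lower bound in (2) suffices. ∎

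### C.2 Proof of Corollary 2

For the upper bound, round a near-optimal design for $w(\infty)$ with $t=C\sigma^2w(\infty)^2/\Delta^2$. As in Appendix B.2, least squares gives $\mathbb E\|\hat f-f\|_\infty\le\Delta/4$, and Markov's inequality applies.

For the lower bound, take a $\frac12$-net of the unit sphere of $(\mathcal H,\|\cdot\|_\infty)$ with at most $5^m$ elements. For each element, choose a point where its absolute value is $1$. These points determine the supremum norm within a factor of $2$, so $w(\epsilon)\ge w(\infty)/2$ for $\epsilon\ge2m$.

Choose $\lambda$ with $\lambda\Delta\ge2m$, set $\epsilon=2\lambda\Delta$, and let $S$ be the set from Theorem 1. Then
$$\big|\log Z+\lambda\min_Sf\big|\le\log|S|\le\lambda\Delta.$$
An estimate of $\min_Sf$ to within $\Delta$ therefore gives an estimate of $\log Z$ to within $\epsilon$, and Theorem 1 yields the claim. ∎
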